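\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1.}}
\begin{document}

\title[Halpern type methods for nonspreading mappings]{On the optimal rate of Halpern type methods for nonspreading mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast a fixed point of a nonspreading mapping can be approximated in an infinite dimensional Hilbert space. The smallest residual that $N$ evaluations can guarantee, starting at distance $R$ from the fixed point set, is $(2\sqrt2+o(1))R/N$. It is attained by a Halpern type method with a moving anchor and averaged type mappings. We also identify the role of averaging in the classical Halpern method. Averaging is not needed for strong convergence, but without it the best possible rate is $N^{-3/4}$, whatever the control sequence; with it, the best iterate has the optimal order $1/N$. We obtain the corresponding results, including the sharp constant, for all $\lambda$-hybrid mappings with $\lambda<1$.
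\end{abstract}
\maketitle

\section{Introduction}
Throughout, $H$ is a real Hilbert space, $C$ is a nonempty closed convex subset of $H$, and $\Fix(T)$ is the fixed point set of a mapping $T$. Suppose that $T:C\to C$ is nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. Halpern's method \cite{Halpern} with anchor $u\in C$ is
\begin{equation}\label{halpern}
x_1\in C,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n,
\end{equation}
and the basic conditions on the control sequence $(\alpha_n)\subset[0,1]$ are
\begin{enumerate}
\item[(C1)] $\lim_{n\to\infty}\alpha_n=0$;
\item[(C2)] $\sum_{n=1}^\infty\alpha_n=\infty$.
\end{enumerate}
By results of Chidume and Chidume \cite{CC} and Suzuki \cite{Suzuki07}, they give strong convergence to a fixed point, if one exists, once $T$ is replaced by the averaged type mapping
$$A_T=(1-\delta)I+\delta T,\qquad \delta\in(0,1).$$

Much of the present interest in \eqref{halpern} comes from its speed. Sabach and Shtern \cite{SS} obtained a residual $\|x_n-Tx_n\|$ of order $1/n$. The sharp bound is due to Lieder, and its optimality to Park and Ryu.

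\begin{thm}[\cite{Lieder,PR}]\label{LPR}
Let $T:C\to C$ be nonexpansive with $\Fix(T)\ne\emptyset$, and let $R=\dist(u,\Fix(T))$. If $x_1=u$ and $\alpha_n=1/(n+1)$, then $\|x_n-Tx_n\|\le 2R/n$. In sufficiently high dimension, no deterministic method using $n-1$ evaluations of $T$ has a smaller worst case residual.
\end{thm}

Following Kohsaka and Takahashi \cite{KT}, a mapping $S$ is called nonspreading if
$$2\|Sx-Sy\|^2\le\|Sx-y\|^2+\|x-Sy\|^2$$
for all $x,y$ in its domain. For $\mu\ge0$ and a nonempty set $D\subset H$, let $\cN_\mu(D)$ be the class of mappings $S:D\to H$ such that
\begin{equation}\label{class}
\|Sx-Sy\|^2\le\|x-y\|^2+2\mu\langle x-Sx,y-Sy\rangle,\qquad\forall x,y\in D.
\end{equation}
These are the $\lambda$-hybrid mappings of \cite{AIKT}, with $\lambda=1-\mu$. The value $\mu=0$ gives the nonexpansive mappings and, as shown by Iemoto and Takahashi \cite{IT}, $\mu=1$ gives the nonspreading ones. The latter need not be continuous: a standard example on $\R$ is $Sx=0$ for $|x|\le2$ and $Sx=x/|x|$ otherwise.

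Kurokawa and Takahashi \cite{KuT} asked whether a strong convergence theorem of Halpern's type holds for nonspreading mappings. Osilike and Isiogugu obtained one by averaging.

\begin{thm}[\cite{OI}]\label{OIthm}
Let $S:C\to C$ be nonspreading with $\Fix(S)\neq\emptyset$, let $\delta\in(0,1)$, and let $(\alpha_n)\subset(0,1)$ satisfy (C1) and (C2). Then $x_{n+1}=\alpha_nu+(1-\alpha_n)A_Sx_n$ converges strongly to the metric projection $P_{\Fix(S)}u$.
\end{thm}

Cianciaruso, Marino, Rugiano and Scardamaglia \cite{CMRS} treated a nonexpansive and a nonspreading mapping in a single scheme, and stressed the regularizing effect of $A_T$ and $A_S$. Their parallel treatment of the two classes suggests two questions. Is there a counterpart of Theorem \ref{LPR} for nonspreading mappings? What exactly does the averaging contribute? The usual Fej\'er argument only gives a residual $2R/\sqrt N$ for the best of $N$ iterates of $(I+S)/2$.

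To make the first question precise, let $H$ be infinite dimensional. A \emph{method} receives $u$, evaluates $S$ at points $x_1,\dots,x_N$, and returns a point $x_{N+1}$. Each $x_i$ may be an arbitrary function of $u$ and of the values already obtained. Put
$$\cE_\mu(N)=\inf_{\text{methods}}\ \sup\big\{\|x_{N+1}-Sx_{N+1}\|:\ S\in\cN_\mu(H),\ \dist(u,\Fix(S))\le1\big\}.$$
In this paper we prove (Theorem \ref{main}) that
$$\lim_{N\to\infty}N\,\cE_\mu(N)=2\sqrt{1+\mu}.$$
Thus nonspreading mappings are asymptotically harder than nonexpansive ones by exactly the factor $\sqrt2$. Theorem \ref{second} answers the second question. For $\mu>0$, Halpern's method applied to $S$ itself converges strongly under (C1) and (C2), so Theorem \ref{OIthm} also holds for $\delta=1$. However, its optimal rate is then $N^{-3/4}$, whereas any fixed $\delta<1$ restores the order $1/N$ for the best iterate. Both lower bounds use an extension theorem for $\cN_\mu$ (Proposition \ref{ext}).

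Our optimal scheme builds on the dual Halpern method of Yoon, Kim, Suh and Ryu \cite{YKSR} for nonexpansive mappings. The robustness of that method to stochastic errors is exploited in \cite{Lee,YL}, and in \cite{Lee} it is combined with averaging. In the related setting of inexact resolvents, the order $1/N$ up to a logarithm is obtained in \cite{AMS}. The lower bound for $\cE_\mu(N)$ follows the resisting oracle principle of \cite{NY,PR}. The linear example behind Theorem \ref{LPR} has to be replaced by a complementarity problem with a discontinuous perturbation.

\section{Preliminaries}
If $a=x-Sx$ and $b=y-Sy$, expanding $\|Sx-Sy\|^2$ shows that \eqref{class} is equivalent to
\begin{equation}\label{mono}
2\langle x-y,a-b\rangle\ge\|a-b\|^2-2\mu\langle a,b\rangle.
\end{equation}
From now on we allow $\delta\in(0,1]$ in the definition of $A_S$. A second expansion and \eqref{mono} give the next Lemma; for $\mu=1$ see \cite{CMRS,OI}.

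\begin{lem}\label{avg}
Let $S\in\cN_\mu(D)$, $\omega=\mu/\delta$ and $\kappa=(1-\delta)/\delta$. For $x,y\in D$,
\begin{align*}
\|A_Sx-A_Sy\|^2\le{}&\|x-y\|^2+2\omega\langle x-A_Sx,y-A_Sy\rangle\\
&-\kappa\|(x-A_Sx)-(y-A_Sy)\|^2.
\end{align*}
In particular, $\|A_Sx-p\|\le\|x-p\|$ for every $p\in\Fix(S)$.
\end{lem}

We need two classical results.

\begin{lem}[\cite{Xu}]\label{Xu}
Let $a_n\ge0$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\sigma_n$, where $(\alpha_n)\subset[0,1]$ satisfies (C2) and $\limsup_n\sigma_n\le0$. Then $a_n\to0$.
\end{lem}

\begin{lem}[Kirszbraun--Valentine \cite{Val}]\label{KV}
A nonexpansive mapping from a subset of a Hilbert space into another Hilbert space has a nonexpansive extension to the whole space.
\end{lem}

Although the mappings in $\cN_\mu$ may be discontinuous, Lemma \ref{KV} can be applied to them after giving each point of the domain its own new coordinate.

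\begin{prop}\label{ext}
For every $S\in\cN_\mu(D)$ there is a nonexpansive mapping $T:H\to H$ such that:
\begin{enumerate}
\item the mapping equal to $S$ on $D$ and to $T$ on $H\setminus D$ belongs to $\cN_\mu(H)$;
\item $\|Sx-Tx\|\le\sqrt{\mu/(1+\mu)}\,\|x-Sx\|$ for all $x\in D$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $W=(1+\mu)S-\mu I$ and $r(x)=\sqrt{\mu(1+\mu)}\,\|x-Sx\|$. The right side of \eqref{mono} equals $(1+\mu)\|a-b\|^2-\mu(\|a\|^2+\|b\|^2)$. Hence \eqref{mono} is equivalent to
\begin{equation}\label{add}
\|Wx-Wy\|^2\le\|x-y\|^2+r(x)^2+r(y)^2.
\end{equation}
(Errors that split in this way also occur in the additive enlargements of \cite{Sv}.) Let $(e_x)_{x\in D}$ be the canonical basis of $\ell^2(D)$. By \eqref{add}, the mapping $(x,r(x)e_x)\mapsto Wx$ is nonexpansive on a subset of $H\oplus\ell^2(D)$. Extend it by Lemma \ref{KV}, and let $Vz$ be the value of the extension at $(z,0)$. Then $V:H\to H$ is nonexpansive and
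\begin{equation}\label{shadow}
\|Vz-Wx\|^2\le\|z-x\|^2+r(x)^2,\qquad z\in H,\ x\in D.
\end{equation}
Define $T=(\mu I+V)/(1+\mu)$, so that $V=(1+\mu)T-\mu I$. By \eqref{shadow} and the nonexpansiveness of $V$, the mapping in (1) satisfies \eqref{add} for all pairs of points of $H$. Taking $z=x$ in \eqref{shadow} gives (2).
\end{proof}

For $D=C$, part (2) gives $\Fix(S)=C\cap\Fix(T)$ and $\|x-Tx\|\le2\|x-Sx\|$. Two known properties of $S$ therefore follow from those of $T$: the set $\Fix(S)$ is closed and convex, and $I-S$ is demiclosed at $0$, i.e. $x_n\rightharpoonup v$ and $x_n-Sx_n\to0$ imply $Sv=v$.

Our last tool is a discrete maximum principle. Given $\omega>0$ and a real function $G$ of two integers, set
\begin{align*}
\Box G(m,n)&=G(m+1,n+1)-G(m+1,n)-G(m,n+1)+G(m,n),\\
\cL G(m,n)&=G(m+1,n+1)-G(m,n)+\omega\,\Box G(m,n),
\end{align*}
and define $G^\sharp$ by
\begin{equation}\label{sharp1}
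(1+\omega)G(m+1,n)=\omega G(m,n)+G^\sharp(m,n).
\end{equation}
A direct expansion gives
\begin{equation}\label{sharp2}
(1+\omega)G^\sharp(m,n+1)=\omega G^\sharp(m,n)+G(m,n)+(1+\omega)\cL G(m,n).
\end{equation}

\begin{lem}\label{max}
Let $N\ge2$ and $s,c\ge0$, and let $G(m,n)$ be defined for $1\le m\le n\le N$. Suppose that $\cL G(m,n)\le\omega s$ for $1\le m<n<N$, and that
$$G(1,n)\le0,\qquad G(n,n)\le0,\qquad G(n,n+1)\ge-c$$
whenever these terms are defined. Then
$$G(m,n)\le\omega c+s(1+\omega)(n-m+\omega)\sqrt N.$$
\end{lem}

\begin{proof}
Write $h=n-m$ and $q=1-N^{-1/2}$, and put
$$B(m,n)=\Big(N+\omega\frac{m+n}2\Big)(1-q^h).$$
Then $0\le B\le(1+\omega)h\sqrt N$. For $h\ge1$ we have
$$\Box B(m,n)=\Big(N+\omega\frac{m+n+1}2\Big)q^{h-1}(1-q)^2\ge q^h,$$
so $\cL B\ge\omega(1-q^h)+\omega q^h=\omega$. The function
$$E=G-sB-\omega\big(c+s(1+\omega)\sqrt N\big)$$
thus satisfies $\cL E\le0$, $E(1,n)\le0$ and $E^\sharp(m,m+1)\le0$. Suppose that $E(m,n)\le0$ for all $n\ge m$. By \eqref{sharp2} and induction on $n$, $E^\sharp(m,n)\le0$ for all $n>m$. By \eqref{sharp1}, $E(m+1,n)\le0$ for all $n\ge m+1$. Hence $E\le0$ everywhere, which proves the Lemma.
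\end{proof}

\section{The Main results}

\begin{thm}\label{main}
Let $\mu\ge0$ and let $S:C\to C$ belong to $\cN_\mu(C)$, with $\Fix(S)\ne\emptyset$. Let $u\in C$ and $R=\dist(u,\Fix(S))$. Given $\delta_1,\dots,\delta_N\in(0,1]$, put
$$t_i=2(1+\mu)+\sum_{j=i+1}^N\delta_j,\qquad 0\le i\le N,$$
and define points of $C$ by
\begin{equation}\label{scheme}
\left\{
\begin{array}{ll}
u_0=x_1=u,\\[2pt]
u_i=\big(1-\frac{\delta_i}{t_i}\big)u_{i-1}+\frac{\delta_i}{t_i}x_i,&1\le i\le N,\\[4pt]
x_{i+1}=\frac{\delta_{i+1}}{t_i}u_i+\big(1-\frac{\delta_{i+1}}{t_i}\big)\big[(1-\delta_i)x_i+\delta_iSx_i\big],&1\le i<N.
\end{array}
\right.
\end{equation}
\begin{enumerate}
\item[(i)] Let $N\ge8$ and $M=\lfloor N^{1/3}\rfloor$. If $\delta_i=1$ for $i\le N-M^2$ and $\delta_i=1/M$ otherwise, then
$$\min_{1\le i\le N}\|x_i-Sx_i\|\le\sqrt{\frac{M+2+2\mu}{M-1}}\ \frac{2\sqrt{1+\mu}\,R}{N-M^2}.$$
If instead $\delta_i\equiv2/3$, the minimum is at most $\sqrt{27(1+\mu)}\,R/N$ for every $N\ge1$.
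\item[(ii)] If $H$ is infinite dimensional, then for every $N\ge1$
$$\cE_\mu(N)\ge\frac{2\sqrt{1+\mu}}{(\sqrt{N+1}+1)(\sqrt{N+1}+\mu)}.$$
\end{enumerate}
Consequently, $N\cE_\mu(N)\to2\sqrt{1+\mu}$ as $N\to\infty$.
\end{thm}

\begin{proof}[\textbf{Proof of (i)}]
Put $a_i=x_i-Sx_i$ and $\theta_i=\delta_i/t_i\in(0,1/2]$. Starting from $m_0=0$ and $c_0=0$, define
$$m_i=(1-\theta_i)m_{i-1}+\theta_ia_i,\qquad c_i=(1-\theta_i)c_{i-1}+\theta_i\langle x_i,a_i\rangle.$$
The weights $\lambda_0=\prod_{j=1}^N(1-\theta_j)$ and $\lambda_i=\theta_i\prod_{j>i}(1-\theta_j)$, $1\le i\le N$, have sum $1$, and
$$u_N=\lambda_0u+\sum_{i=1}^N\lambda_ix_i,\qquad m_N=\sum_{i=1}^N\lambda_ia_i,\qquad c_N=\sum_{i=1}^N\lambda_i\langle x_i,a_i\rangle.$$
Since $t_{j-1}=t_j+\delta_j$, we have $1-\theta_j\le t_j/t_{j-1}$. Therefore
\begin{equation}\label{weights}
\lambda_0+\dots+\lambda_k=\prod_{j>k}(1-\theta_j)\le\frac{t_N}{t_k},\qquad0\le k\le N.
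\end{equation}

\step1 $u_{i-1}-x_i=t_im_{i-1}$ for $1\le i\le N$.

\noindent\textit{Proof of Step 1.} Both sides vanish for $i=1$. If the equality holds for some $i<N$, then
$$u_i-(x_i-\delta_ia_i)=(1-\theta_i)(u_{i-1}-x_i)+\delta_ia_i=t_im_i,$$
and \eqref{scheme} gives $u_i-x_{i+1}=(1-\delta_{i+1}/t_i)t_im_i=t_{i+1}m_i$.

\step2 $2\big(c_N-\langle u_N,m_N\rangle\big)+t_N\|m_N\|^2=\sum_{i=1}^N\lambda_i\delta_i\|a_i\|^2$.

\noindent\textit{Proof of Step 2.} Let $\gamma_i=c_i-\langle u_i,m_i\rangle$. By the recursions and Step 1,
\begin{align*}
\gamma_i&=(1-\theta_i)\gamma_{i-1}+\theta_i(1-\theta_i)\langle x_i-u_{i-1},a_i-m_{i-1}\rangle\\
&=(1-\theta_i)\big[\gamma_{i-1}+\delta_i\|m_{i-1}\|^2-\delta_i\langle m_{i-1},a_i\rangle\big].
\end{align*}
Moreover,
$$t_i\|m_i\|^2=(1-\theta_i)\big[(t_i-\delta_i)\|m_{i-1}\|^2+2\delta_i\langle m_{i-1},a_i\rangle\big]+\theta_i\delta_i\|a_i\|^2.$$
Hence $G_i=2\gamma_i+t_i\|m_i\|^2$ satisfies $G_i=(1-\theta_i)G_{i-1}+\theta_i\delta_i\|a_i\|^2$. As $G_0=0$, the claim follows.

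\step3 $\sum_{i=1}^N\lambda_i(1-\delta_i)\|a_i\|^2\le4(1+\mu)R^2/t_0^2$.

\noindent\textit{Proof of Step 3.} Put $x_0=P_{\Fix(S)}u$ and $a_0=0$. Multiply \eqref{mono} for the pair $(x_i,x_j)$ by $\lambda_i\lambda_j/2$ and sum over $0\le i,j\le N$. We obtain
$$2c_N-2\langle u_N+\lambda_0(x_0-u),m_N\rangle\ge\sum_{i=1}^N\lambda_i\|a_i\|^2-(1+\mu)\|m_N\|^2.$$
By Step 2 and $t_N=2(1+\mu)$,
$$\sum_{i=1}^N\lambda_i(1-\delta_i)\|a_i\|^2\le2\lambda_0R\|m_N\|-(1+\mu)\|m_N\|^2\le\frac{\lambda_0^2R^2}{1+\mu}.$$
Now use $\lambda_0\le2(1+\mu)/t_0$, which is \eqref{weights} with $k=0$.

\step4 Conclusion.

For the first choice of parameters, $t_0\ge N-M^2$, and \eqref{weights} with $k=N-M^2$ gives
$$\sum_{i=1}^N\lambda_i(1-\delta_i)\ge\Big(1-\frac1M\Big)\frac{M}{M+2+2\mu}=\frac{M-1}{M+2+2\mu}.$$
For the second choice, $t_0\ge2N/3$, and \eqref{weights} with $k=0$ shows that the same sum is at least $2N/(9t_0)$. Both estimates now follow from Step 3.
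\end{proof}

\begin{proof}[\textbf{Proof of (ii)}]
We may take $u=0$. Put
$$n=N+1,\qquad\rho=\frac1{\sqrt n},\qquad\eta=\frac\mu{\sqrt n},\qquad c=1+\eta,\qquad\nu=\frac{2\rho}c\sqrt{\frac{\mu}{n+\sqrt n}}.$$
Define $\Lambda:\R^n\to\R^n$ by $(\Lambda f)_j=\sum_{l\le j}f_l-\sum_{l>j}f_l$. Since $\Lambda-I$ is skew-symmetric, $\langle\Lambda f,f\rangle=\|f\|^2$. For $1\le i\le n$, let $\Theta_i$ be the diagonal matrix whose $j$th entry is $\mu-\eta\ge0$ for $j<i$ and $0$ for $j\ge i$. Write $\mathbf1=(1,\dots,1)$.

\step1 If $\xi\in\R^n$ and $\xi_j=0$ for $j\ge i$, there are $f,s\in[0,\infty)^n$ such that
\begin{gather}
2(\xi+\rho\mathbf1)=c\Lambda f+\Theta_if-s,\qquad\langle s,f\rangle=0,\label{lcp}\\
f_j=0\ \text{ for }j>i,\qquad\sum_jf_j\ge\frac{2\rho}c.\label{mass}
\end{gather}

\noindent\textit{Proof of Step 1.} Let $\vartheta_j$ be the entries of $\Theta_i$. Given a parameter $z\ge0$, put $\Sigma_0=0$ and, for $j=1,\dots,n$,
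\begin{gather*}
w_j=2\xi_j+2\rho+cz-2c\Sigma_{j-1},\\
f_j=\frac{\max\{w_j,0\}}{2c+\vartheta_j},\qquad s_j=\max\{-w_j,0\},\qquad\Sigma_j=\Sigma_{j-1}+f_j.
\end{gather*}
Then $s_jf_j=0$ and
\begin{equation}\label{coord}
2(\xi_j+\rho)=c(2\Sigma_j-z)+\vartheta_jf_j-s_j.
\end{equation}
Since $\xi_i=\vartheta_i=0$, we have $2c\Sigma_i\ge2\rho+cz$, and so $f_j=0$ for $j>i$. Also $2c\Sigma_j\le\max\{2c\Sigma_{j-1},\,2\xi_j+2\rho+cz\}$ for each $j$. Thus
$$2\rho+cz\le2c\Sigma_n\le2\|\xi\|+2\rho+cz.$$
The continuous function $z\mapsto\Sigma_n-z$ is therefore positive at $0$ and negative for large $z$. At one of its zeros, \eqref{coord} becomes \eqref{lcp}, and $\Sigma_n=z\ge2\rho/c$.

\step2 Construction of the answers.

Fix a method. We treat its output $x_n$ as one more query. When $x_i$ has been produced, choose unit vectors $e_i,e_i'$ orthogonal to each other, to $x_1,\dots,x_i$, and to all $e_j,e_j'$ with $j<i$. At the end of the process we shall have
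\begin{equation}\label{orth}
\langle x_i,e_j\rangle=\langle x_i,e_j'\rangle=0\qquad\text{for }j\ge i.
\end{equation}
If $x_i$ is a repeated query, give the earlier answer. Otherwise apply Step 1 to $\xi=(\langle x_i,e_j\rangle)_{j\le n}$, which is already known by \eqref{orth}. Choose $k\le i$ maximizing $\langle x_i,e_k'\rangle$, and answer
$$Sx_i=x_i-a_i,\qquad a_i=\sum_{j\le i}f_je_j+\nu e_k'.$$
By \eqref{orth}, the index $k$ maximizes $\langle x_i,e'_k\rangle$ among all $k\le n$. Put
$$Q=\eta\|f\|^2+\langle\Theta_if,f\rangle=\mu\Big(\sum_{j<i}f_j^2+\frac{f_i^2}{\sqrt n}\Big).$$
From \eqref{mass} and the Cauchy--Schwarz inequality, $Q\ge\nu^2$ and $\|f\|^2\ge4\rho^2/(c^2n)$. In particular,
\begin{equation}\label{large}
\|a_i\|^2=\|f\|^2+\nu^2\ge\frac{4(1+\mu)}{c^2n(n+\sqrt n)}\ge\frac{4(1+\mu)}{(\sqrt n+\mu)^2(\sqrt n+1)^2}.
\end{equation}

\step3 The answers agree with a mapping in $\cN_\mu(H)$ that fixes $p=-\rho\sum_{j\le n}e_j$.

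\noindent\textit{Proof of Step 3.} Consider two queries $x,\tilde x$, with associated data $(\xi,f,s,\Theta,Q,k,a)$ and $(\tilde\xi,\tilde f,\tilde s,\tilde\Theta,\tilde Q,\tilde k,\tilde a)$. By \eqref{lcp} and the nonnegativity of $f,\tilde f,s,\tilde s$,
\begin{align*}
2\langle\xi-\tilde\xi,f-\tilde f\rangle
&=c\|f-\tilde f\|^2+\langle\Theta f-\tilde\Theta\tilde f,f-\tilde f\rangle+\langle s,\tilde f\rangle+\langle\tilde s,f\rangle\\
&\ge c\|f-\tilde f\|^2+\langle\Theta f,f\rangle+\langle\tilde\Theta\tilde f,\tilde f\rangle-2(\mu-\eta)\langle f,\tilde f\rangle\\
&=\|f-\tilde f\|^2-2\mu\langle f,\tilde f\rangle+Q+\tilde Q.
\end{align*}
The choice of $k,\tilde k$ gives $\langle x-\tilde x,e'_k-e'_{\tilde k}\rangle\ge0$. Hence
\begin{align*}
2\langle x-\tilde x,a-\tilde a\rangle&\ge\|f-\tilde f\|^2+2\nu^2-2\mu\langle f,\tilde f\rangle\\
&\ge\|a-\tilde a\|^2-2\mu\langle a,\tilde a\rangle,
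\end{align*}
which is \eqref{mono}. Next, $\langle x-p,e'_k\rangle=\langle x,e'_k\rangle\ge0$ by \eqref{orth} and the choice of $k$, so
$$2\langle x-p,a\rangle\ge2\langle\xi+\rho\mathbf1,f\rangle=\|f\|^2+Q\ge\|a\|^2.$$
Thus $x\ne p$, and \eqref{mono} holds for the pair $(x,p)$ if we set $Sp=p$. Proposition \ref{ext} extends $S$ from $\{x_1,\dots,x_n,p\}$ to a mapping in $\cN_\mu(H)$.

Applied to this mapping, the method produces exactly $x_1,\dots,x_n$. Since $\|p\|=1$, inequality \eqref{large} for the output proves (ii). The best point of \eqref{scheme} is found with $N$ evaluations, so (i) and (ii) give the last assertion of the Theorem.
\end{proof}

We now return to a fixed anchor. The case $\delta=1$ below is Halpern's method without averaging.

\begin{thm}\label{second}
Let $\mu>0$ and $\delta\in(0,1]$. For a mapping $S:C\to C$ in $\cN_\mu(C)$ with $\Fix(S)\ne\emptyset$ and for $u,x_1\in C$, put $R=\dist(u,\Fix(S))$ and
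$$x_{n+1}=\alpha_nu+(1-\alpha_n)A_Sx_n,\qquad (\alpha_n)\subset[0,1].$$
There is a constant $K$, depending only on $\mu$ and $\delta$, such that the following hold.
\begin{enumerate}
\item[(i)] Under (C1) and (C2), $(x_n)$ converges strongly to $P_{\Fix(S)}u$.
\item[(ii)] If $x_1=u$ and $\alpha_n=1/(n+1)$, then $\|x_n-Sx_n\|\le KRn^{-3/4}$ for all $n$.
\item[(iii)] If, in addition, $\delta<1$, then $\sum_{n=1}^Nn^2\|x_n-Sx_n\|^2\le KR^2N$ for all $N$. In particular, $\min_{n\le N}\|x_n-Sx_n\|\le\sqrt{3K}\,R/N$.
\item[(iv)] Let $\delta=1$ and let $C=H$ be infinite dimensional. For every $N$ there are $S$ and $u$ as above, with $R>0$, such that for $x_1=u$ and for \emph{every} sequence $(\alpha_n)\subset[0,1)$,
$$\min_{n\le N}\|x_n-Sx_n\|\ge K^{-1}RN^{-3/4}.$$
\end{enumerate}
\end{thm}

In the proofs, $\omega>0$ and $\kappa\ge0$ are as in Lemma \ref{avg}, $p=P_{\Fix(S)}u$, and $K$ may change from line to line. The first step of (i) is the analogue for Halpern's method of the asymptotic regularity of the Picard iterates of nonspreading mappings, for which see Suzuki \cite{Suzuki14}.

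\begin{proof}[\textbf{Proof of (i)}]
By Lemma \ref{avg} and induction, $\|x_n-p\|\le\max\{R,\|x_1-p\|\}$. Thus $(x_n)$ and $(A_Sx_n)$ are bounded, and $x_{n+1}-A_Sx_n\to0$.

\step1 $x_n-Sx_n\to0$.

\noindent\textit{Proof of Step 1.} Let $G(m,n)=\|x_m-x_n\|^2$, so that
$$\Box G(m,n)=-2\langle x_m-x_{m+1},x_n-x_{n+1}\rangle.$$
Lemma \ref{avg} gives $\limsup_m\cL G(m,m+h)\le0$ for each $h\ge1$. Put
$$D_h=\limsup_{m\to\infty}G(m,m+h),\qquad V_h=\limsup_{m\to\infty}G^\sharp(m,m+h).$$
Then $V_1\le0$, and \eqref{sharp1} and \eqref{sharp2} yield
$$(1+\omega)D_h\le\omega D_{h+1}+V_{h+1},\qquad(1+\omega)V_{h+1}\le\omega V_h+D_h.$$
Adding and dividing by $\omega$, we see that $D_h-V_h$ is nondecreasing, hence at least $D_1$. The first inequality now gives $D_{h+1}\ge D_h+D_1/(1+\omega)$. Since $(D_h)$ is bounded, $D_1=0$. So $x_{n+1}-x_n\to0$, and the claim follows.

\step2 $x_n\to p$.

\noindent\textit{Proof of Step 2.} By demiclosedness, every weak cluster point of $(x_n)$ lies in $\Fix(S)$. Hence $\limsup_n\langle u-p,x_n-p\rangle\le0$. Apply Lemma \ref{Xu} to
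\[\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+2\alpha_n\langle u-p,x_{n+1}-p\rangle.\qedhere\]
\end{proof}

\begin{proof}[\textbf{Proof of (ii)}]
The case $R=0$ is trivial. After a translation and a dilation, $u=0$ and $\|p\|=R=1$. Put $X_n=nx_n$, so that $X_1=0$ and $X_{n+1}=nA_Sx_n$. Define
\begin{gather*}
b_n=X_n-X_{n+1}=n\delta(x_n-Sx_n),\qquad g_n=\frac{\|X_{n+1}\|^2-\|X_n\|^2}n,\\
Z_n=\sum_{l<n}g_l,\qquad F(m,n)=\|X_n-X_m\|^2-(n-m)(Z_n-Z_m).
\end{gather*}
For $m\le n$ we write $h=n-m$.

\step1 For all $m,n\ge1$ we have
\begin{equation}\label{F}
F(m+1,n+1)-F(m,n)\le2\omega\langle b_m,b_n\rangle-\kappa\|b_m-b_n\|^2
\end{equation}
and $\cL F(m,n)\le\omega(g_m+g_n)$.

\noindent\textit{Proof of Step 1.} For $X,Y\in H$,
$$mn\Big\|\frac Xm-\frac Yn\Big\|^2=\|X-Y\|^2+(n-m)\Big(\frac{\|X\|^2}m-\frac{\|Y\|^2}n\Big).$$
Using this for $(X_{m+1},X_{n+1})$ and for $(X_m,X_n)$, we find that the left side of \eqref{F} equals $mn(\|A_Sx_m-A_Sx_n\|^2-\|x_m-x_n\|^2)$. So \eqref{F} follows from Lemma \ref{avg}. The second claim follows from \eqref{F} and $\Box F(m,n)=-2\langle b_m,b_n\rangle+g_m+g_n$.

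\step2 $F(1,n)\le0$ and, for $m\le n$,
\begin{equation}\label{Z}
Z_n-Z_m\le2\|X_n-X_m\|,\quad F(m,n)\ge-h^2,\quad\|X_n-X_m\|^2\le2F(m,n)+4h^2.
\end{equation}

\noindent\textit{Proof of Step 2.} Summation by parts gives $Z_n\ge\|X_n\|^2/(n-1)$ for $n\ge2$, that is, $F(1,n)\le0$. The inequality $\|A_Sx_n-p\|^2\le\|x_n-p\|^2$ reads $g_n\le2\langle X_{n+1}-X_n,p\rangle$. Summing it gives the first inequality of \eqref{Z}. With $d=\|X_n-X_m\|$ we get $F(m,n)\ge d^2-2hd$, which implies the other two.

\step3 For $m\le n$,
\begin{equation}\label{incr}
F(m,n)\le Kh\sqrt n,\qquad\|X_n-X_m\|^2\le K(h^2+h\sqrt n).
\end{equation}

\noindent\textit{Proof of Step 3.} Fix $N\ge2$ and put
$$P=\max_{1\le m\le n\le N}\frac{\|X_n-X_m\|}{n-m+\sqrt N},\qquad W_n=\max_{1\le m\le n}\big(Z_n-Z_m-2P(n-m)\big).$$
Then $W_{n+1}-W_n\ge g_n-2P$ and, by \eqref{Z}, $0\le W_n\le2P\sqrt N$ for $n\le N$. By Steps 1 and 2, the function $G(m,n)=F(m,n)-\omega(W_m+W_n)$ satisfies the hypotheses of Lemma \ref{max} with $s=4P$ and $c=1+4\omega P\sqrt N$. Hence, for $m<n\le N$,
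$$F(m,n)\le\omega+4P(1+\omega)(h+2\omega)\sqrt N\le\omega+K_0Ph\sqrt N,$$
where $K_0=4(1+\omega)(1+2\omega)$. By \eqref{Z},
$$\|X_n-X_m\|^2\le(4+2\omega)h^2+2K_0Ph\sqrt N.$$
Dividing by $(h+\sqrt N)^2$ and maximizing, we obtain $P^2\le4+2\omega+K_0P$. Thus $P$ is bounded in terms of $\omega$ alone, and the choice $N=n$ gives \eqref{incr}.

For $h=1$, \eqref{incr} yields $\|b_n\|^2\le K\sqrt n$, which is (ii).
\end{proof}

\begin{proof}[\textbf{Proof of (iii)}]
We keep the same notation; now $\kappa>0$. Let $L=\lceil\sqrt N\rceil$, $I_t=\{t,\dots,t+L-1\}$ and $\Phi_t=\sum_{m,n\in I_t}F(m,n)$. Summing \eqref{F} over $m,n\in I_t$ gives
$$2\kappa L\sum_{n\in I_t}\|b_n\|^2\le\Phi_t-\Phi_{t+1}+2(\omega+\kappa)\|X_{t+L}-X_t\|^2.$$
Since $F$ is symmetric, \eqref{Z} and \eqref{incr} show that $\Phi_1\le KL^4$ and $\Phi_{N+1}\ge-L^4$. Moreover, $\|X_{t+L}-X_t\|^2\le KL^2$ for $t\le N$. Each $n$ with $L\le n\le N$ lies in $L$ of the sets $I_1,\dots,I_N$. Summing over $t\le N$, we get
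$$2\kappa L^2\sum_{n=L}^N\|b_n\|^2\le K(L^4+NL^2)\le KNL^2.$$
Finally, $\sum_{n<L}\|b_n\|^2\le KL^{3/2}\le KN$ by (ii). Hence $\sum_{n\le N}\|b_n\|^2\le KN$.
\end{proof}

\begin{proof}[\textbf{Proof of (iv)}]
Let $c>0$ be given by $c^2=\min\{1,\mu\}/(4+4\mu)$.

\step1 A mapping $S_\varepsilon$ for each $\varepsilon\in(0,1/2]$.

Put $q=1-\varepsilon$. In $\ell^2$, with canonical basis $(e_n)$, let $v_1=e_1$ and $v_{n+1}=qv_n+\sqrt{1-q^2}\,e_{n+1}$. Then $\langle v_m,v_n\rangle=q^{|m-n|}$. Consider
$$D_\varepsilon=\{(\sigma,rv_n):\ n\ge1,\ 0\le r\le c\varepsilon\sigma\}\subset\R\oplus\ell^2,$$
with the convention that $n=1$ when $r=0$. Define $S_\varepsilon(\sigma,rv_n)=(\sigma',r'v_{n+1})$, where
$$(\sigma',r')=\Gamma_\varepsilon(\sigma,r):=\big((1-\varepsilon^2)\sigma,\ (1-2\varepsilon^2)r+c\varepsilon^3\sigma\big).$$
Observe that $S_\varepsilon0=0$ and
\begin{equation}\label{small}
0\le r'\le c\varepsilon\sigma',\qquad|r'-r|\le c\varepsilon^3\sigma.
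\end{equation}

We claim that $S_\varepsilon\in\cN_\mu(D_\varepsilon)$. Take $x=(\sigma,rv_m)$ and $y=(\tau,tv_n)$ with $m\le n$, and consider the left side of \eqref{class} minus its right side. The component in $\R$ contributes
$$-(2\varepsilon^2-\varepsilon^4)(\sigma-\tau)^2-2\mu\varepsilon^4\sigma\tau\le-\min\{1,\mu\}\,\varepsilon^4(\sigma^2+\tau^2).$$
The component in $\ell^2$ contributes
$$(r'^2-r^2)+(t'^2-t^2)-2q^{n-m}(r't'-rt)-2\mu J,$$
where $J=\langle rv_m-r'v_{m+1},tv_n-t'v_{n+1}\rangle$. By \eqref{small}, the first three terms add up to at most $2c^2\varepsilon^4(\sigma+\tau)^2$. If $m<n$, then
$$J=q^{n-m-1}(qr-r')(t-qt'),\qquad|qr-r'|\le2c\varepsilon^2\sigma,\qquad|t-qt'|\le2c\varepsilon^2\tau.$$
If $m=n$, then $J\ge(r-r')(t-t')$. In both cases $J\ge-4c^2\varepsilon^4\sigma\tau$. The second contribution is therefore at most $(4+4\mu)c^2\varepsilon^4(\sigma^2+\tau^2)$, and the claim follows from the choice of $c$.

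\step2 The mapping $S$.

Let $k_0\ge1$ be the least integer with $4^{k_0-1}\ge N$, so that $4^{k_0}\le16N$. Let $S$ be the product of the mappings $S_{\varepsilon_j}$, where $\varepsilon_j=2^{-j}$ and $1\le j\le k_0$. We regard the orthogonal sum of their spaces as a subspace of $H$. Inequality \eqref{class} is additive over the components, so $S$ extends to a mapping in $\cN_\mu(H)$ by Proposition \ref{ext}. Let $u$ have $j$th component $(2^j,0)$. Since $S0=0$ and $Su\ne u$,
$$0<R^2\le\|u\|^2\le\tfrac43\,4^{k_0}\le22N.$$

\step3 The residuals.

Let $(\alpha_n)\subset[0,1)$ be arbitrary. By \eqref{small} and induction, the $j$th component of $x_n$ is a point $(\sigma_n,r_nv_n)$ of $D_{\varepsilon_j}$, where $r_n>0$ for $n\ge2$ and
$$(\sigma_{n+1},r_{n+1})=\alpha_n(2^j,0)+(1-\alpha_n)\Gamma_{\varepsilon_j}(\sigma_n,r_n).$$
Fix $n\le N$. Since $\Gamma_{\varepsilon_j}$ is linear, there are weights $\pi_1,\dots,\pi_n\ge0$ with sum $1$, independent of $j$, such that $(\sigma_n',r_n')=\sum_k\pi_k\Gamma_{\varepsilon_j}^k(2^j,0)$. The second coordinate of $\Gamma_{\varepsilon_j}^k(2^j,0)$ is
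$$c\big[(1-\varepsilon_j^2)^k-(1-2\varepsilon_j^2)^k\big]\ge ck\varepsilon_j^2(1-2\varepsilon_j^2)^{k-1}.$$
This is always positive, and it is at least $c/32$ when $4^{j-2}<k\le4^{j-1}$. Let $\Pi_j$ be the total weight of these $k$. Then $\sum_j\Pi_j=1$, and $r_n'\ge c\Pi_j/32$ in the $j$th component. Moreover,
$$\|r_nv_n-r_n'v_{n+1}\|^2\ge(1-q^2)r_n'^2\ge\varepsilon_jr_n'^2.$$
By the Cauchy--Schwarz inequality and $\sum_{j\le k_0}2^j\le8\sqrt N$,
\[\|x_n-Sx_n\|^2\ge\frac{c^2}{32^2}\sum_{j=1}^{k_0}2^{-j}\Pi_j^2\ge\frac{c^2}{32^2\cdot8\sqrt N}\ge\Big(\frac c{425}\Big)^2R^2N^{-3/2}.\qedhere\]
\end{proof}

\begin{rem}
Theorem \ref{main} covers other familiar classes. Let $k\in[0,1)$, $a=x-Sx$ and $b=y-Sy$. A mapping is $k$-strictly pseudononspreading \cite{OI} if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|a-b\|^2+2\langle a,b\rangle.$$
By \eqref{mono}, this holds exactly when $kI+(1-k)S\in\cN_{1/(1-k)}$. The optimal residual for this class is therefore
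$$\Big(\frac{2\sqrt{2-k}}{(1-k)^{3/2}}+o(1)\Big)\frac RN.$$
\end{rem}

\begin{rem}
The scheme \eqref{scheme} reduces to the dual Halpern method of \cite{YKSR} if all $\delta_i=1$ and the term $2(1+\mu)$ in $t_i$ is replaced by $1$. Like that method, it requires $N$ in advance. The upper bounds of order $1/N$ proved here concern the best iterate, which is identified at no extra cost. We have not determined $\cE_\mu(N)$ for each finite $N$ when $\mu>0$, nor the exact rate of the last iterate in Theorem \ref{second} when $\delta<1$.
\end{rem}

\end{document}
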